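# The Long-Time Equations of Extensive-Width Quadratic Networks: Range of Validity and an Exponentially Small Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Biroli and Bach predicted the test error, training loss and spectrum reached by gradient flow in a quadratic network with $\kappa d$ neurons and $\alpha d^2$ samples. Their derivation is heuristic, and they expected the result to hold at every width. In their Gaussian sensing model, we determine exactly when some network has the predicted statistics. For a Wishart teacher of width $\kappa^*d$, such a network exists when $\kappa$ is at least the normalized rank $\kappa_{\min}$ of the convex optimum. None exists when $\kappa<\kappa_{\min}$ and $\kappa\ne\kappa^*$. We also find the size of the failure: just below $\kappa_{\min}$, the optimal regularized loss generically exceeds its prediction by $\exp(-\Theta((\kappa_{\min}-\kappa)^{-2}))$. Above $\kappa_{\min}$, the predicted state attracts the flow from a range of loss values independent of $d$. When $\kappa\ge(1+\kappa^*)/2$, a finite weight-decay schedule reaches it from almost every initialization.

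## 1 Introduction

Quadratic networks are one of the few feature-learning models whose learning curves can be computed when width, dimension and sample size all diverge. They allow a precise study of what is lost by making a network narrow.

**Width as a rank constraint.** A network with weights $W\in\mathbb R^{d\times m}$ depends only on $Z=WW^\top$. For $m\ge d$, training with weight decay is a convex problem in $Z$. For $m<d$, it carries a nonconvex rank constraint.

**The long-time prediction.** The central claim of Martin, Biroli and Bach (2026, Section 3.2.2) describes the limit of gradient flow at every width through a few scalar equations. The trained matrix should resemble a noisy teacher truncated to its $m$ leading eigenvalues. They observe that a susceptibility diverges like $\log d$ when $\kappa<\kappa_{\min}$, and conjecture from simulations that the equations remain exact. We show that the equations fail there, by an amount that vanishes faster than any power of $\kappa_{\min}-\kappa$.

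### 1.1 Related Works

Erba et al. (2025) obtained the asymptotics of the convex problem, with a stability condition that reads $\Lambda<1$ in the notation below. Girardin et al. (2026) derived the rank-constrained equations as a replica-symmetric prediction for the global minimizer, and left their proof open. Agterberg and Vidal (2025) relate factorized sensing to hard thresholding in a low-rank regime.

Matching Gordon's lower bound with approximate message passing (AMP) is the method of Montanari and Richard (2016) and, for nonconvex generalized linear models, of Vilucchio et al. (2025). Our existence proof follows that method, with the contraction argument of Bolthausen (2014). Our nonexistence proof counts critical points, in the tradition of Maillard et al. (2020), Asgari et al. (2025), and Montanari and Saeed (2026). The two branches of its determinant formula parallel the condition of Plefka (1982).

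Spurious local minima are known to be absent when $m\ge d$, generically when $m(m+1)/2>n$ (Boumal et al., 2016), and for well-conditioned losses (Zhang, 2022). We use the last result and the rank-deficiency argument of Journée et al. (2010). Following a regularization path is a standard device (Mishra et al., 2013).

### 1.2 Contributions

**1. Exact range of validity.** The predicted statistics are attainable if and only if an explicit integral $\Lambda$ is at most one. This disproves the prediction below $\kappa_{\min}$, outside an explicit set of widths (Section 3.2).

**2. Size of the correction.** We bound the error of the predicted optimum from both sides and show that it has an essential singularity at $\kappa_{\min}$ (Section 3.3).

**3. Convergence of the flow.** Above $\kappa_{\min}$, we prove convergence to the predicted state at widths below $d$ (Section 3.4).

## 2 Setting

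### 2.1 Notation and Conventions

Let $E$ be the space of symmetric $d\times d$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)/d$ and norm $|A|$. Gradients and volumes on $E$ refer to this inner product. Let $\mathcal P_m$ be the set of positive semidefinite (PSD) matrices of rank at most $m$, and $A^+_{(m)}$ a nearest point to $A$ in $\mathcal P_m$.

The *profile* of $A$ is the step function on $(0,1)$ that lists its eigenvalues in decreasing order. We write $\|\cdot\|$ for the norms of $L^2(0,1)$ and $\mathbb R^n$. By the Hoffman–Wielandt inequality, the profile is a 1-Lipschitz function of $A$. We put $f[x,x']=(f(x)-f(x'))/(x-x')$. Random limits are in probability, and "w.h.p." means with probability tending to one.

### 2.2 Model and Optimization

The sensing matrices $X_1,\dots,X_n$ are independent GOE matrices with entry variances $(1+\delta_{ij})/d$. The labels are $\operatorname{tr}(X_kZ^*)+\sqrt\Delta\,\zeta_k$, with independent standard Gaussian $\zeta_k$. The training loss and the objective are
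$$\mathcal L(Z)=\frac1{4n}\sum_{k=1}^n\big(\operatorname{tr}X_k(Z-Z^*)-\sqrt\Delta\,\zeta_k\big)^2,\qquad F(Z)=\mathcal L(Z)+\lambda\langle I,Z\rangle .$$
Gradient flow is $\dot W=-d\,\nabla_WF(WW^\top)$.

### 2.3 High-Dimensional Limit

**Assumption 1.** We have $n/d^2\to\alpha>0$ and $m/d\to\kappa\in(0,1]$, with $\lambda,\Delta\ge0$ fixed. The teacher $Z^*\succeq0$ has bounded operator norm, and we condition on it if it is random. Its spectral distribution tends to $\mu^*$, with $\kappa^*=\mu^*((0,\infty))\in(0,1)$. We put $Q_*=\int x^2\,d\mu^*$.

## 3 Main Results

### 3.1 The Long-Time Equations

Given $\tau,r>0$, set $\xi=\tau^2/(2\alpha)$ and $q=\lambda/r$. Let $\mu_\xi$ be the free convolution of $\mu^*$ with the semicircle law of variance $\xi$. Denote its density by $\rho_\xi$ and its Hilbert transform by $h_\xi(x)=\mathrm{p.v.}\int(x-x')^{-1}d\mu_\xi(x')$. Choose $\omega$ with $\mu_\xi((\omega,\infty))=\kappa$, and define
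$$\eta(x)=(x-q)\mathbf 1_{x>\max(q,\omega)},\qquad J=\eta[x,x'],$$
$$\chi=\frac1{2\alpha}\iint J\,d\mu_\xi^{\otimes2}=\frac1\alpha\int\eta h_\xi\,d\mu_\xi,\qquad \mathsf M=Q_*+\int(\eta^2-2x\eta)\,d\mu_\xi+2\tau^2\chi .$$
The equations of Martin, Biroli and Bach are
$$\tau^2=\mathsf M+\Delta/2,\qquad r=1-\chi. \tag{1}$$

Let $y$ be the decreasing quantile function of $x-q$ under $\mu_\xi$, and let $y^\circ=y_+\mathbf 1_{(0,\kappa)}$. A solution of (1) predicts the mean-square error $\mathsf M$, the training loss $r^2\tau^2/2$ and the profile $y^\circ$. It therefore predicts the objective value $\mathsf F=r^2\tau^2/2+\lambda\int y^\circ$. For $Z$ with profile $z$, we measure the distance to the prediction by
$$\mathcal D(Z)=\big||Z-Z^*|^2-\mathsf M\big|+\big|\mathcal L(Z)-r^2\tau^2/2\big|+\|z-y^\circ\|.$$

We call $(\tau,r)$ *saturated* if $\mu_\xi((q,\infty))>\kappa$. In that case $\eta$ has a jump of size $a=\omega-q>0$.

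For $\lambda>0$, a solution always exists, and it is unique at $\kappa=1$ (Lemmas 11 and 12). This last solution defines $\kappa_{\min}(\lambda)=\mu_\xi((q,\infty))$. It solves (1) for every $\kappa\ge\kappa_{\min}$, and we call it the *convex solution*.

### 3.2 Range of Validity

Set $\Lambda=\frac1{2\alpha}\iint J^2\,d\mu_\xi^{\otimes2}\in[0,\infty]$.

**Theorem 1.** *Let $(\tau,r)$ solve (1).*

*(a) If $\Lambda\le1$, then $\inf_{\mathcal P_m}\mathcal D\to0$.*

*(b) If $\Lambda>1$, there is $c>0$ such that, w.h.p., every $Z\in\mathcal P_m$ with $\big||Z-Z^*|^2-\mathsf M\big|\le c$ has $F(Z)\ge\mathsf F+c$. In particular, $\inf_{\mathcal P_m}\mathcal D$ is bounded away from zero w.h.p.*

Part (b) covers all networks at once. It applies to gradient flow at every time and from every initialization, whichever of $t$ and $d$ diverges first.

An unsaturated solution has $0\le J\le1$, so $\Lambda\le\chi<1$. A saturated solution with $\rho_\xi(\omega)>0$ has $\Lambda=\infty$, because $(x-x')^{-2}$ is not integrable across the jump. By Lemma 5, $\rho_\xi(\omega)$ can vanish only if $\kappa$ lies in
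$$\mathcal K=\Big\{\mu^*((t,\infty)):\ \int(t-x)^{-2}d\mu^*(x)<\infty\Big\}.$$
For a Wishart teacher, $\mathcal K=\{0,\kappa^*,1\}$. An unsaturated solution also solves (1) at $\kappa=1$, so all solutions are saturated when $\kappa<\kappa_{\min}$. This gives the following dichotomy.

**Corollary 2.** *Let $\lambda>0$. If $\kappa\ge\kappa_{\min}$, the convex solution has $\inf_{\mathcal P_m}\mathcal D\to0$. If $\kappa<\kappa_{\min}$ and $\kappa\notin\mathcal K$, no solution of (1) has this property.*

### 3.3 The Global Minimum and the Size of the Correction

Let $\mathsf F_*(\kappa)$ be the least value of $\mathsf F$ among solutions of (1).

**Theorem 3.** *Let $\lambda>0$.*

*(a) We have $\min_{\mathcal P_m}F\ge\mathsf F_*(\kappa)-o(1)$. The minimum converges to $\mathsf F_*(\kappa)$ if and only if some solution with $\mathsf F=\mathsf F_*(\kappa)$ has $\Lambda\le1$.*

*(b) Suppose $\kappa_{\min}\notin\mathcal K$. There are $c,C,\nu_0>0$ such that, for each fixed $\kappa\in(\kappa_{\min}-\nu_0,\kappa_{\min})$, w.h.p.*
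$$\exp\Big(-\frac{C}{(\kappa_{\min}-\kappa)^2}\Big)\le\min_{\mathcal P_m}F-\mathsf F_*(\kappa)\le\exp\Big(-\frac{c}{(\kappa_{\min}-\kappa)^2}\Big).$$

The scale comes from the logarithmic divergence of $\Lambda$. Smoothing the jump over a window $\delta$ leaves a contribution of order $a^2\log(1/\delta)$, which matters only when $\delta$ is exponentially small in $a^{-2}$. This suggests why simulations agree so closely with equations that are not exact.

### 3.4 Convergence of Gradient Flow

We say that the flow *succeeds* if $W(t)W(t)^\top$ converges, as $t\to\infty$, to a minimizer of $F$ over the whole PSD cone.

**Theorem 4.** *Let $\lambda>0$ and $\kappa_{\min}(\lambda)<\kappa<1$, and consider the convex solution. Then $\mathcal D\to0$ uniformly over the PSD minimizers of $F$. Moreover, there is $c>0$, independent of $d$, such that the following hold w.h.p. for Lebesgue-almost every $W_0$.*

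*(a) The flow succeeds if $F(W_0W_0^\top)\le\mathsf F+c$.*

*(b) The flow succeeds if $\alpha>7/2+2\sqrt3$.*

*(c) Suppose $\kappa>\kappa_{\min}(\lambda')$ for all $\lambda'\ge\lambda$, as is the case when $\kappa\ge(1+\kappa^*)/2$. There are deterministic $\lambda_0>\dots>\lambda_L=\lambda$, independent of $d$, such that the flow succeeds when run with these strengths in turn, each of the first $L$ for a sufficiently long integer time.*

The statement about PSD minimizers recovers the asymptotics of Erba et al. (2025). Part (b) is an application of Zhang (2022).

## 4 Conclusion and Perspectives

For a Wishart teacher and $\alpha>7/2+2\sqrt3$, the long-time claim is settled at every width other than $\kappa^*$ and $\kappa_{\min}$. Its predictions for the error, loss and spectrum hold above $\kappa_{\min}$ and fail below it. The failure, and the estimate of its size, hold for every $\alpha$.

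**Open questions.** For smaller $\alpha$ and $\kappa_{\min}<\kappa<1$, we have not proved convergence from almost every initialization at constant $\lambda$. We have not identified the true limit of the flow below $\kappa_{\min}$. We also do not treat rank-one measurements or the thresholds obtained as $\lambda\to0$.

## References

- Agterberg, Vidal (2025). A high-dimensional statistical theory for convex and nonconvex matrix sensing. arXiv:2506.20659.
- Asgari, Montanari, Saeed (2025). Local minima of the empirical risk in high dimension. arXiv:2502.01953.
- Berthier, Montanari, Nguyen (2020). State evolution for approximate message passing with non-separable functions. *Inf. Inference* 9; arXiv:1708.03950.
- Biane (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46.
- Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.
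- Boumal, Voroninski, Bandeira (2016). The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*.
- Erba, Troiani, Zdeborová, Krzakala (2025). The nuclear route: sharp asymptotics of ERM in overparameterized quadratic networks.
- Girardin, Troiani, Xu, Erba, Krzakala, Zdeborová (2026). How width and data shape generalization scaling laws in quadratic neural networks. arXiv:2606.28242.
- Journée, Bach, Absil, Sepulchre (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.* 20.
- Lee, Panageas, Piliouras, Simchowitz, Jordan, Recht (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* 176.
- Maillard, Ben Arous, Biroli (2020). Landscape complexity for the empirical risk of generalized linear models. arXiv:1912.02143.
- Martin, Biroli, Bach (2026). High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483.
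- Mishra, Meyer, Bach, Sepulchre (2013). Low-rank optimization with trace norm penalty. *SIAM J. Optim.* 23.
- Montanari, Richard (2016). Non-negative principal component analysis. *IEEE Trans. Inf. Theory* 62.
- Montanari, Saeed (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.
- Plefka (1982). Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model. *J. Phys. A* 15.
- Silverstein, Bai (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54.
- Thrampoulidis, Oymak, Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.
- Vilucchio, Dandi, Pirio Rossignol, Gerbelot, Krzakala (2025). Asymptotics of non-convex generalized linear models in high-dimensions. arXiv:2502.20003.
- Zhang (2022). Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.

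## A Guide to the Appendices

| Section | Content | Used in |
|---|---|---|
| B | Random matrix tools and Gaussian comparison | All proofs |
| C | Construction of networks by AMP | Theorems 1(a), 3, 4 |
| D | Quantitative obstruction | Theorems 1(b), 3 |
| E | The global minimum | Theorem 3 |
| F | Gradient flow | Theorem 4 |

In Appendices C and D, the constants $c,C$ depend only on an upper bound for $\alpha^{\pm1},\tau^{\pm1},r^{\pm1},\lambda,\Delta,\|Z^*\|_{\rm op}$. In particular they do not depend on $\kappa$ or $a$, and $a\le C$.

## B Technical Background

Put $u=u(Z)=(Z-Z^*,\sqrt{\Delta/2})\in E\oplus\mathbb R$. Then $\mathcal L=\frac12\|\mathcal Au\|^2$, where $\mathcal A$ has independent $N(0,1/n)$ entries in orthonormal bases. W.h.p. $\|\mathcal A\|_{\rm op}\le C$.

Let $g\sim N(0,\mathrm{Id}/n)$ in $E\oplus\mathbb R$, with component $g_E$ in $E$. The spectrum of $X=Z^*+\tau g_E$ tends to $\mu_\xi$. We write $Y=X-qI$, $Z_0=Y^+_{(m)}$ and $u_0=u(Z_0)$.

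### B.1 Free Convolution

We use the following facts from Biane (1997). The transform $G(\zeta)=\int(\zeta-x)^{-1}d\mu_\xi$ satisfies $G(\zeta)=\int(w-t)^{-1}d\mu^*(t)$, where $w=\zeta-\xi G(\zeta)$. It is bounded by $\xi^{-1/2}$ and is Hölder continuous up to the real axis, locally uniformly in $\xi$. Hence $\rho_\xi$ and $h_\xi$ are bounded and jointly continuous, and $\mathsf M,\chi$ are continuous in $(\tau,r)$.

**Lemma 5.** *(i) If $\rho_\xi(x)=0$, then $\mu_\xi((x,\infty))\in\mathcal K$.*

*(ii) $\langle g,u_0\rangle\to\tau\chi$ and $|Z_0-Z^*|^2\to\mathsf M$.*

*(iii) If $q>0$, then $\mu_\xi((q,\infty))<(1+\kappa^*)/2$ and $\lim\langle Y_-,Z^*\rangle>0$, where $Y_-\succeq0$ is the negative part of $Y$.*

*Proof.* (i) Taking imaginary parts in the definition of $w$ gives $\xi\int|w-t|^{-2}d\mu^*\le1$. By Fatou's lemma this persists at $\zeta=x$, where $w$ is real. Differentiation shows that
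$$\int\log(\zeta-t)\,d\mu_\xi=\int\log(w-t)\,d\mu^*+\xi G^2/2.$$
The imaginary part at $\zeta=x$ gives $\mu_\xi((x,\infty))=\mu^*((w,\infty))$.

(ii) For smooth Lipschitz $f$, the differential of $X\mapsto f(X)$ has eigenvalues $f[x_i,x_j]$, $i\le j$. Gaussian integration by parts and concentration give
$$\langle f(X),\tau g_E\rangle\to\xi\iint f[x,x']\,d\mu_\xi^{\otimes2}=2\xi\int fh_\xi\,d\mu_\xi .$$
The convergence to the last expression extends to piecewise continuous $f$ by approximation in $L^2(\mu_\xi)$. Take $f=\eta$, note that $|Z_0-\eta(X)|\to0$, and expand $|Z_0-X+\tau g_E|^2$.

(iii) Since $\mu_\xi$ depends only on $\mu^*$, we may take a teacher of rank $\sim\kappa^*d$. The compression of $X$ to its kernel is a centered GOE matrix, so interlacing gives the first claim. The formula in (ii) gives $\langle Y_-,Z^*\rangle\to\int(q-x)_+(x-2\xi h_\xi)\,d\mu_\xi$. Where $\rho_\xi(x)>0$, we have $\xi\int|w-t|^{-2}d\mu^*=1$. Taking real parts then gives $x-2\xi h_\xi(x)=\xi\int t|w-t|^{-2}d\mu^*>0$. ∎

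### B.2 Determinants

Let $A$ be $n\times N$ with independent $N(0,1/n)$ entries, where $N/n\to\gamma>0$. Let $D$ be deterministic and symmetric with limiting spectrum $\mu$. The spectrum of $D+A^\top A$ tends to a law $\pi_\mu$ (Silverstein and Bai, 1995), whose transform $\mathfrak m(\zeta)=\int(x-\zeta)^{-1}d\pi_\mu$ satisfies
$$\mathfrak m=\int\frac{d\mu(x)}{x-\zeta+(1+\gamma\mathfrak m)^{-1}}. \tag{2}$$

Fix $N\sim\gamma n$ of the standard orthonormal basis matrices of $E$. For $O\in O(d)$, let $\mathcal A_O$ be the restriction of $\mathcal A$ to their conjugates by $O$.

**Lemma 6.** *For fixed $R$ and Lipschitz $\phi$,*
$$\frac1N\operatorname{tr}\phi(D+\mathcal A_O^\top\mathcal A_O)-\int\phi\,d\pi_{\mu_D}\to0$$
*uniformly over $O$ and over diagonal $D$ with $\|D\|_{\rm op}\le R$. Here $\mu_D$ is the spectral distribution of $D$.*

*Proof.* The convergence holds along each deterministic sequence $(O,D)$, by compactness and continuity of $\mu\mapsto\pi_\mu$. On $\{\|\mathcal A\|_{\rm op}\le C\}$, the normalized trace is $O(N^{-1/2})$-Lipschitz in $\mathcal A$ for the Frobenius norm. A Lipschitz extension therefore deviates from its mean by $\delta$ with probability at most $2e^{-c\delta^2d^4}$. The normalized trace is also $O(1)$-Lipschitz in $(O,D)$ for the operator norm. A union bound over a net of size $(C/\delta)^{Cd^2}$ concludes. ∎

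**Lemma 7.** *Let $\mu$ have compact support in $(-\varrho_1,\infty)$, where $\varrho_1>0$, and put*
$$\psi(\varrho)=\gamma\int\log(x+\varrho)\,d\mu+\varrho-1-\log\varrho .$$
*If $\psi'(\varrho_1)<0$, then $\pi_\mu$ is supported in $[0,\infty)$, and $\gamma\int\log(x+\delta)\,d\pi_\mu\le\psi(\varrho_1)+\delta/\varrho_1$ for all $\delta>0$.*

*Proof.* Let $\psi_\delta$ be $\psi$ with $x+\delta$ in place of $x$, and let $M_\delta(\varrho)=\gamma\int(x+\delta+\varrho)^{-1}d\mu$. The hypothesis forces $\varrho_1<1$. On $[\varrho_1,1)$, the function $-\psi_\delta'$ has the sign of $1/M_\delta-\varrho/(1-\varrho)$.

By Cauchy–Schwarz, $1/M_\delta$ is concave. So this difference is strictly concave, is positive at $\varrho_1$, and tends to $-\infty$ at $1$. It has a unique zero $\varrho_\delta$. This zero is simple, depends analytically on $\delta$, and minimizes $\psi_\delta$ on $[\varrho_1,1)$.

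For large $\delta$, (2) gives $\gamma\mathfrak m(-\delta)=1/\varrho_\delta-1$. Thus $\mathfrak m$ continues analytically to $(-\infty,0)$ with real values, and $\pi_\mu$ has no mass there.

The functions $\gamma\int\log(x+\delta)\,d\pi_\mu$ and $\psi_\delta(\varrho_\delta)$ have the same derivative in $\delta$, and their difference vanishes at infinity. They are therefore equal. Finally, $\psi_\delta(\varrho_\delta)\le\psi_\delta(\varrho_1)\le\psi(\varrho_1)+\delta M_0(\varrho_1)$, and $M_0(\varrho_1)<1/\varrho_1$. ∎

### B.3 Gaussian Comparison

With $\beta=r\tau$, define
$$\mathcal G_{\tau,\beta}(Z)=\frac{\beta}{2\tau}|u|^2+\frac{\beta\tau}2-\beta\langle g,u\rangle-\frac{\beta^2}2+\lambda\langle I,Z\rangle .$$
This equals $\frac r2|Z-Y|^2$ plus a term independent of $Z$, so $Z_0$ minimizes it on $\mathcal P_m$. By Lemma 5 the minimum tends to
$$P(\tau,\beta)=\mathsf F+\tfrac r2(\mathsf M+\Delta/2-\tau^2)+r\tau^2(1-r-\chi).$$

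**Lemma 8.** *Uniformly over $Z$ in any fixed ball of $E$,*
$$F(Z)+\frac r2(|u|-\tau)^2\ge P+\frac12(\|\mathcal Au\|-\beta)^2+\frac r2\big(\|z-y\|^2-\|y^\circ-y\|^2\big)-o(1). \tag{3}$$
*For $Z\in\mathcal P_m$, the last bracket is at least $\|z-y^\circ\|^2-o(1)$.*

*Proof.* Let $g'\sim N(0,I_n/n)$ be independent of $g$. For compact index sets and continuous $\phi$, Gordon's theorem (Thrampoulidis et al., 2015, Theorem 3) states that
$$\mathbb P\Big(\min_u\max_w\,\langle w,\mathcal Au\rangle+\phi<t\Big)\le2\,\mathbb P\Big(\min_u\max_w\,|u|\langle g',w\rangle-\|w\|\langle g,u\rangle+\phi\le t\Big).$$
We have
$$\mathcal L-\tfrac12(\|\mathcal Au\|-\beta)^2=\max_{\|w\|\le\beta}\langle w,\mathcal Au\rangle-\beta^2/2 .$$
Also $\|g'\|\to1$ and $\beta|u|+\frac r2(|u|-\tau)^2=\frac r2(|u|^2+\tau^2)$. So it suffices to show that
$$\mathcal G_{\tau,\beta}(Z)\ge P+\tfrac r2\big(\|z-y\|^2-\|y^\circ-y\|^2\big)-o(1).$$
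This follows from $|Z-Y|\ge\|z-y\|-o(1)$ and $|Z_0-Y|\to\|y^\circ-y\|$. The last claim holds because $y^\circ(y^\circ-y)=0$, $y^\circ\ge y$ on $(0,\kappa)$, and $z\ge0$ vanishes beyond $m/d$. ∎

## C Construction of Networks

Write $\Lambda[f]=\frac1{2\alpha}\iint f[x,x']^2\,d\mu_\xi^{\otimes2}$.

**Lemma 9.** *Let $(\tau,r)$ solve (1), and let $0<\varepsilon\le1$. Let $f$ be $C^1$ and Lipschitz, with $\Lambda[f]\le1$ and $\|f-\eta\|_{L^2(\mu_\xi)}\le\varepsilon$. There is a matrix $Y'$ with profile tending to $y$ such that $Z=(Y')^+_{(m)}$ satisfies, w.h.p.,*
$$\mathcal D(Z)+|\nabla F(Z)-r(Z-Y')|\le C\sqrt\varepsilon .$$

*Proof.* Put $U(g)=(f(Z^*+\tau g_E)-Z^*,\sigma)$. By Lemma 5 we can choose $\sigma^2=\Delta/2+C\varepsilon$ so that $\tilde\tau^2=\lim\mathbb E|U|^2$ lies in $(\tau^2,\tau^2+C'\varepsilon]$. Then $\mathsf b=\lim\mathbb E\langle g,U\rangle/\tilde\tau=1-r+O(\varepsilon)$. Starting from $u^0=(0,\tilde\tau)$ and $e^{-1}=0$, iterate
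$$e^t=\mathcal Au^t+\mathsf b\,e^{t-1},\qquad\tilde\tau g^{t+1}=u^t-\mathcal A^\top e^t,\qquad u^{t+1}=U(g^{t+1}).$$

We apply Berthier et al. (2020, Theorem 1 and Corollary 2). They require that $U$ be Lipschitz uniformly in $d$, which holds, and that its Gaussian covariances have limits, which follows from asymptotic freeness. Their conclusion is that, for finitely many iterates and pseudo-Lipschitz test functions, each of the sequences $(e^t)$ and $(\tilde\tau g^{t+1})$ behaves as a centered Gaussian sequence with covariances $\lim\langle u^s,u^t\rangle\,\mathrm{Id}/n$. In particular, $g^t$ behaves as $g$, and $\|e^t\|\to\tilde\tau$.

Let $g,\bar g$ be two copies with correlation $c\in[-1,1]$. The Hermite expansion and the inequality $1-c^k\le k(1-c)$ give
$$\mathbb E|U(g)-U(\bar g)|^2\le2(1-c)\,n^{-1}\mathbb E\|\nabla U\|_F^2\to2(1-c)\tau^2\Lambda[f].$$
Hence $\delta_t=\lim|u^{t+1}-u^t|^2$ satisfies $\delta_{t+1}\le(\tau/\tilde\tau)^2\delta_t$, and tends to zero. The increments of $e^t$ and $g^t$ vanish as well. For a large fixed $t$, w.h.p.,
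$$\mathcal Au^t=re^t+O(\varepsilon),\qquad\mathcal A^\top\mathcal Au^t=r(u^t-\tau g^t)+O(\varepsilon).$$
Take $Y'=Z^*+\tau g^t_E-qI$. Then $|u(Z)-u^t|\le C\sqrt\varepsilon$, and both bounds follow. ∎

**Proof of Theorem 1(a).** If the solution is unsaturated, mollify $\eta$. Dominated convergence gives $\Lambda[f]\to\Lambda<1$, and Lemma 9 applies.

Suppose it is saturated. Let $\phi$ be $C^1$ and nondecreasing, equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\phi'\le2$. Set $f_\delta(x)=(x-q)\,\phi((x-\omega)/\delta)$. This equals $\eta$ outside $I_\delta=(\omega,\omega+\delta)$, and
$$|f_\delta[x,x']|\le3+a\min(2/\delta,\,1/|x-x'|).$$
Pairs with a point in $I_\delta$ therefore contribute at most $C\mu_\xi(I_\delta)(1+a^2/\delta)$ to $\Lambda[f_\delta]$.

Since $\Lambda<\infty$, we have $\rho_\xi(\omega)=0$, so $\mu_\xi(I_\delta)=o(\delta)$. Thus $\limsup_{\delta\to0}\Lambda[f_\delta]\le1$. Apply Lemma 9 to $(1-\varepsilon)f_\delta$, with $\varepsilon$ and then $\delta$ small. ∎

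**Small jumps.** Now let the solution be saturated, with $\Lambda$ arbitrary. Outside $I_\delta$, the inequality $J^2\le J$ can fail only when $q<x'\le\omega$ and $x\ge\omega+\delta$, or symmetrically. There
$$J^2-J=\frac{(x-q)(x'-q)}{(x-x')^2}\le\frac14+\frac{2a^2}{(x-x')^2}.$$
Hence $\Lambda[f_\delta]\le1-r+C(a+\delta+a^2\log(1/\delta))$. For small $a$, this is at most one with $\delta=e^{-c/a^2}$. Since $\|f_\delta-\eta\|_{L^2(\mu_\xi)}\le C\sqrt\delta$, Lemma 9 gives, w.h.p.,
$$\inf_{\mathcal P_m}\mathcal D\le Ce^{-c'/a^2}. \tag{4}$$

## D The Obstruction

Define the *residual* of $(\tau,r)$ as $|\tau^2-\mathsf M-\Delta/2|+|1-r-\chi|$, and put
$$\Lambda_\theta=\frac1{2\alpha}\iint\frac{J^2}{1+\theta J}\,d\mu_\xi^{\otimes2},\qquad\Phi_0(Z)=F(Z)+r(|u|-\tau)^2 .$$

**Proposition 10.** *Let $(\tau,r)$ be saturated, and let $\theta\in(0,1]$ satisfy $\Lambda_\theta\ge1$. Put $\varepsilon=c_0(a\theta)^4$, with $c_0$ a sufficiently small constant. If the residual is at most $\varepsilon^8$, then w.h.p. $\min_{\mathcal P_m}\Phi_0\ge P+\varepsilon^8$.*

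This proves Theorem 1(b). Indeed, $\Lambda>1$ implies saturation, $\Lambda_\theta\uparrow\Lambda$ as $\theta\downarrow0$, and $P=\mathsf F$ at a solution.

We show that a minimizer violating the bound has an abnormally small Hessian determinant, and then that such critical points do not exist. Throughout, $\mathcal E$ denotes a quantity bounded by $C\varepsilon a^{-2}\log(1/\varepsilon)$. In particular $\mathcal E\le Cc_0^{3/4}\theta^3$.

### D.1 The Minimizer and Its Gradient

Let $\Gamma\sim N(0,\mathrm{Id}/(nd^2))$ in $E$ be independent of $\mathcal A$. Let $Z$ minimize the coercive function $\Phi=\Phi_0+\langle\Gamma,\cdot\rangle$ on $\mathcal P_m$. We work on the event that the conclusion of the proposition fails, discarding events of vanishing probability.

Since $|\Gamma|\to0$, we have $|Z|\le C$ and $\Phi(Z)\le P+2\varepsilon^8$. Lemma 8 gives
$$\big||u|-\tau\big|+\big|\|\mathcal Au\|-r\tau\big|+\|z-y^\circ\|\le C\varepsilon^4. \tag{5}$$

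Let $k$ be the rank of $Z$, and $B=-\nabla\Phi(Z)/r$. Then $|B|\le C$. Criticality on the manifold $\mathcal M_k$ of PSD matrices of rank $k$ gives $BZ=0$. Choose a common eigenbasis $o_1,\dots,o_d$, in which $Z$ has eigenvalues $z_1\ge\dots\ge z_k>0$ and $B$ has eigenvalues $b_{k+1}\ge\dots\ge b_d$ on $\ker Z$. Let $b$ be the step function with values $b_{m+1},\dots,b_d$ on equal subintervals of $(\kappa,1)$.

We now use that (3) also holds outside $\mathcal P_m$. Let $v$ be a nonincreasing step function of the same kind, with $|v|\le1$, and put
$$Z'=Z+\varepsilon^2\sum_{j>m}v_jo_jo_j^\top .$$
Since $y\ge a$ on $(0,\kappa)$, the function $y^\circ+\varepsilon^2v\mathbf 1_{(\kappa,1)}$ is nonincreasing. The profile of $Z'$ is therefore within $C\varepsilon^4$ of it. Inequality (3) and Taylor's formula give
$$P-r\varepsilon^2\int_\kappa^1yv-C\varepsilon^4\le\Phi(Z')\le P-r\varepsilon^2\int_\kappa^1bv+C\varepsilon^4 .$$
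So $\int_\kappa^1(b-y)v\le C\varepsilon^2$.

Let $\bar b$ be $b$ clipped to $[y(1-),y(\kappa+)]$. The choices $v=\mathbf 1_{b>y(\kappa+)}$ and $v=-\mathbf 1_{b<y(1-)}$ bound the clipped parts. We obtain, for all $v$ as above,
$$\int_\kappa^1|b-\bar b|\le C\varepsilon^2,\qquad\int_\kappa^1(\bar b-y)v\le C\varepsilon^2. \tag{6}$$

### D.2 A Scalar Inequality

In the rest of this appendix, double integrals are over $(s,s')\in(0,\kappa)\times(\kappa,1)$. Let $\gamma=(\kappa-\kappa^2/2)/\alpha$, and define a probability measure $\mu$ on $[-r,\infty)$ by
$$\alpha\gamma\int\phi\,d\mu=\frac{\kappa^2}2\phi(0)+\iint\phi\Big(-\frac{r\bar b(s')}{y(s)}\Big).$$
Let $\psi$ be the function of Lemma 7. For $0<t\le\theta$,
$$r\psi'(r+rt)=\frac1\alpha\Big[\frac{\kappa^2}{2(1+t)}+\iint\frac{y(s)}{(1+t)y(s)-\bar b(s')}\Big]+r-\frac1{1+t}.$$

If $\bar b$ is replaced by $y$, the first term becomes $\frac1{2\alpha}\int\frac J{1+tJ}\,d\mu_\xi^{\otimes2}=\chi-t\Lambda_t$. To bound the cost of this replacement, let
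$$\phi_t(x)=\int_0^\kappa\frac{y(s)}{(1+t)y(s)-x}\,ds .$$
For $x\le y(\kappa+)$, this function is convex and $0\le\phi_t'\le1/(at^2)$. Thus $\phi_t(\bar b)-\phi_t(y)\le\phi_t'(\bar b)(\bar b-y)$, and $\phi_t'(\bar b)$ is nonincreasing, so (6) applies. Using the residual bound and $\Lambda_t\ge1$, we get
$$r\psi'(r+rt)\le\frac t{1+t}-t\Lambda_t+\frac{C\varepsilon^2}{at^2}\le-\frac{t^2}2+\frac{C\varepsilon^2}{at^2}.$$

For $t\le\varepsilon$ we use instead $\psi'(r+rt)\le C\log(1/(at))$, which holds because $\rho_\xi$ is bounded. Setting $\varrho_1=r+r\theta$ and integrating in $t$ gives
$$\psi'(\varrho_1)<0,\qquad\psi(\varrho_1)\le\psi(r)-\theta^3/6+\mathcal E. \tag{7}$$

### D.3 The Hessian Determinant

In the basis $(o_i)$, the tangent space $T$ of $\mathcal M_k$ at $Z$ has coordinates $(i,j)$ with $i\le k$ and $i\le j$. Let $N=\dim T$. Differentiating $BZ=0$ along a curve shows that the tangent part of $\dot B$ has coordinates $-(b_j/z_i)\dot Z_{ij}$ for $j>k$, and $0$ for $j\le k$.

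The Riemannian Hessian of $\Phi$ is therefore
$$H=D+\nabla^2\Phi_0|_T\succeq0,$$
where $D$ is diagonal, with entries $-rb_j/z_i$ for $j>k$ and $0$ otherwise. By (5), $\nabla^2\Phi_0$ is the sum of $\mathcal A^\top\mathcal A$ compressed to $E$, a multiple $O(\varepsilon^4)$ of the identity, and a bounded rank-one term.

Let $y_1,\dots,y_m$ be the averages of $y$ on equal subintervals of $(0,\kappa)$. Call $i\le m$ *good* if $|z_i-y_i|\le\varepsilon$, which forces $i\le k$. Call $j>m$ *good* if $|b_j-\bar b_j|\le\varepsilon$. A coordinate is good if both its indices are. By (5) and (6), at most $C\varepsilon d^2$ coordinates are bad.

Since $H\succeq0$, Fischer's inequality bounds $\det H$ by the determinant of its good block $H_{\rm g}$ times its bad diagonal entries.

*The good block.* On all coordinates with $i\le m$, let $D^0$ have entries $-r\bar b_j/y_i$ for $j>m$ and $0$ otherwise. Its spectral distribution is within $o(1)$ of $\mu$. Up to the rank-one term, $H_{\rm g}$ is dominated by a principal submatrix of $D^0+\mathcal A_O^\top\mathcal A_O+\delta I$, where $\delta=C\varepsilon/a^2$ and $O=(o_1,\dots,o_d)$. Apply interlacing, Lemma 6 with $\phi(x)=\log(x_++\delta)$, and Lemma 7. This gives
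$$\log\det H_{\rm g}\le n\psi(\varrho_1)+\mathcal Ed^2 .$$

*The bad entries.* We attach one factor $z_i$ to each coordinate with $j>k$. The good coordinates then contribute at most $d^2\iint\log y(s)+\mathcal Ed^2$ to the logarithm. Each bad entry, with its factor, is at most $C(1+z_i+|b_j|)$, where we put $b_j=0$ for $j\le k$. These bounds sum to at most $Cd^2$. By concavity, their logarithms sum to at most $\mathcal Ed^2$.

Now put $K=r-1-\log r$. The definition of $\psi$ gives
$$n\psi(r)+d^2\iint\log y(s)=N\log r+nK+d^2\iint\log\big(y(s)-\bar b(s')\big)+\mathcal Ed^2 .$$

Define $L(x)=\frac1{2\varepsilon}\int_{2\varepsilon}^{4\varepsilon}\log|x+t|\,dt$. We have $L\ge\log\varepsilon-1$ everywhere, and $L(z_i-b_j)\ge\log(y_i-\bar b_j)$ on good coordinates. By Jensen's inequality on each subinterval,
$$d^2\iint\log\big(y(s)-\bar b(s')\big)\le\sum_{i\le k<j}L(z_i-b_j)+\mathcal Ed^2 .$$
Combining these bounds with (7), and applying Jensen's inequality in $t$, yields
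$$|\det H|\le r^Ne^{nK-n\theta^3/6+\mathcal Ed^2}\,\frac1{2\varepsilon}\int_{2\varepsilon}^{4\varepsilon}\prod_{i\le k<j}\frac{|z_i-b_j+t|}{z_i}\,dt. \tag{8}$$

### D.4 Counting Critical Points

Fix $k$, and let $N_0=\dim E$. Equip the normal bundle $\{(Z,B):Z\in\mathcal M_k,\ BZ=0\}$ with the measure $dZ\,dB$. Criticality reads
$$\Gamma=\Theta(Z,B):=-rB-\nabla\Phi_0(Z).$$
By the formula for $\dot B$, the map $\Theta$ has Jacobian $r^{N_0-N}|\det H|$.

Given $\mathcal A$, the area formula bounds the probability of our event, at rank $k$, by
$$\int r^{N_0-N}|\det H|\,\varphi_\Gamma(\Theta)\,dZ\,dB. \tag{9}$$
Here $\varphi_\Gamma$ is the density of $\Gamma$, and the integral is over pairs with $|Z|,|B|\le C$ that satisfy (5) and (8). After inserting (8), only $\varphi_\Gamma(\Theta)$ and the constraint (5) depend on $\mathcal A$. We average them at fixed $(Z,B)$.

Put $V=Z-Z^*$, $e=\mathcal Au$ and $s=\|e\|/|u|$. Then $ns^2$ is chi-squared with $n$ degrees of freedom. So (5), which forces $s=r+O(\varepsilon)$, has probability at most
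$$\exp\Big(-\frac n2(r^2-1-2\log r)+\mathcal Ed^2\Big).$$

Given $e$, the vector $(\mathcal A^\top e)_E+\Gamma$ is Gaussian. Its mean is $s^2V$ and its covariance is $\frac{s^2}n(\tau_1^2\,\mathrm{Id}-V\otimes V)$, where $\tau_1^2=|u|^2+(sd)^{-2}$. Hence
$$\mathbb E[\varphi_\Gamma(\Theta)\mid e]\le Cd\,\Big(\frac n{2\pi s^2\tau_1^2}\Big)^{N_0/2}\exp\Big(-\frac n{2s^2\tau_1^2}\Big[|w|^2+\frac{\langle w,V\rangle^2}{\tau_1^2-|V|^2}\Big]\Big),$$
where $w=-rB-r^2V-\lambda I+O(\varepsilon)$.

For every real $\ell$, the bracket is at least $|w-\ell V|^2-\ell^2\tau_1^2$. Choose $\ell=r-r^2$, so that
$$w-\ell V=-r(Z+B-Z^*+qI)+O(\varepsilon).$$
Let $\varphi_Y$ be the density of the Gaussian matrix $Y$. The conditional expectation is then at most
$$r^{-N_0}e^{n(1-r)^2/2+\mathcal Ed^2}\varphi_Y(Z+B).$$

The powers of $r$ in (9) cancel. So do the scalar exponents, because
$$K-\tfrac12(r^2-1-2\log r)+\tfrac12(1-r)^2=0.$$
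Let $\Pi_Z$ be the projector onto $\ker Z$. For $t\le4\varepsilon$, replacing $Z+B$ by $Z+B-t\Pi_Z$ in $\varphi_Y$ costs a factor $e^{\mathcal Ed^2}$. The expectation of (9) is therefore at most
$$e^{-n\theta^3/6+\mathcal Ed^2}\sup_t\int\prod_{i\le k<j}\frac{|z_i-b_j+t|}{z_i}\;\varphi_Y(Z+B-t\Pi_Z)\,dZ\,dB .$$

The product is the Jacobian of $(Z,B)\mapsto Z+B-t\Pi_Z$. A matrix with simple spectrum has at most $2^d$ preimages under this map, since the range of $Z$ must be spanned by some of its eigenvectors. The integral is thus at most $2^d$.

Summing over $k$ gives the bound $d\,2^de^{-n\theta^3/6+\mathcal Ed^2}$. It tends to zero when $c_0$ is small, which proves Proposition 10. ∎

## E The Global Minimum

Let $\lambda>0$ and $p(\tau)=\sup_{\beta>0}P(\tau,\beta)$. A subscript indicates the width when needed.

### E.1 The Scalar Potential

**Lemma 11.** *The function $p$ attains its minimum, which equals $\mathsf F_*(\kappa)$. For some $\varepsilon_1>0$, the set $\{p\le\mathsf F_*+\varepsilon_1\}$ is compact in $(0,\infty)$. Every minimizer $Z$ of $F$ on $\mathcal P_m$ satisfies $F(Z)\ge p(|u(Z)|)-o(1)$.*

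*Proof.* The function $P+\beta^2/2$ is concave in $\beta$, being a limit of minima of affine functions. For small $\beta$ we have $\lambda I-\beta g_E\succeq0$, so $P\ge\beta\tau/2-\beta^2/2$. Testing with $Z=0$ gives $P=O(\beta)$. Hence the supremum is attained at a unique $\beta(\tau)>0$, both $p$ and $\beta(\tau)$ are continuous, and $p\to\infty$ as $\tau\to\infty$.

Put $\mathsf U=\mathsf M+\Delta/2$. A supergradient of $P$ in $\beta$ is $\mathsf U/(2\tau)+\tau/2-\tau\chi-\beta$. It is continuous, so it is the derivative, and it vanishes at $\beta(\tau)$. Testing $\mathcal G_{\tau',\beta'}$ with the minimizer $Z_0$ belonging to $(\tau,\beta(\tau))$ gives
$$p(\tau')\le\frac12\Big(\frac{\mathsf U}{2\tau'}+\frac{\tau'}2-\tau\chi\Big)^2+\lambda\int y^\circ,$$
with equality at $\tau'=\tau$. This smooth majorant is at least $\inf p$, and its derivative at $\tau$ is $\frac\beta2(1-\mathsf U/\tau^2)$. Consequently
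$$\text{the residual at }(\tau,\beta(\tau))\text{ is at most }C\sqrt{p(\tau)-\inf p}, \tag{10}$$
with $C$ uniform while $\tau$ and $\beta(\tau)$ stay in a compact subset of $(0,\infty)$. So minimizers of $p$ give solutions of (1). Conversely, every solution has $\partial_\beta P=0$, and hence $\mathsf F=p(\tau)$.

Next we exclude small $\tau$ and small $|u|$. If $\Delta>0$ or $\kappa<\kappa^*$, then $|u|\ge c$ on $\mathcal P_m$, and $p\to\infty$ as $\tau\to0$.

Otherwise put $t_*=\lambda\int x\,d\mu^*$. Then $F\ge t_*-\lambda|u|-o(1)$, and
$$P\ge t_*-\beta^2/2-\tau(C\beta+\lambda)^2/(2\beta),$$
so $\liminf_{\tau\to0}p\ge t_*$. Testing with $(1-s)(Z^*)^+_{(m)}$ bounds both $\inf p$ and $\min F-o(1)$ by $(1-s)t_*+s^2Q_*/2$. This is less than $t_*$ for small $s$.

Finally, Lemma 8 on a fine grid gives $F\ge p(|u|)-o(1)$ on $\mathcal P_m$, uniformly for $|u|$ in a compact subset of $(0,\infty)$. Choose $R>\lim|u(0)|$ with $p(R)>\lim F(0)$. For a minimizer $Z$, the segment from $0$ to $Z$ lies in $\mathcal P_m\cap\{F\le F(0)\}$. It cannot cross $|u|=R$, so $|u(Z)|<R$ w.h.p. ∎

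**Lemma 12.** *At $\kappa=1$, there is a unique solution $(\tau_0,\beta_0)$. On compact sets, $p_1(\tau)\ge\mathsf F_*(1)+c(\tau-\tau_0)^2$.*

*Proof.* Take any solution, with its associated $r$, $Y$, $u_0$ and $\mathsf F$. For bounded $Z\succeq0$, put $s=|u|/|u_0|$. Expanding $|Z-Y|^2$ around $Y_+$ gives
$$\mathcal G_{\tau,\beta_0}(Z)-\mathsf F=r\big(|u||u_0|-\langle u,u_0\rangle\big)+r\langle Y_-,Z\rangle+\frac{\beta_0}{2\tau}(|u|-\tau)^2+o(1).$$
The three terms are nonnegative. If their sum is $\delta$, then $|u-su_0|$, $\langle Y_-,Z\rangle$ and $|s\tau_0-\tau|$ are all $O(\sqrt\delta)+o(1)$. Moreover,
$$\langle Y_-,(u-su_0)_E\rangle=\langle Y_-,Z\rangle-(1-s)\langle Y_-,Z^*\rangle .$$
Lemma 5(iii) gives the same bound on $|1-s|$, and hence on $|\tau-\tau_0|$.

Taking $Z$ to minimize $\mathcal G_{\tau,\beta_0}$, we obtain $p_1(\tau)\ge P_1(\tau,\beta_0)\ge\mathsf F+c(\tau-\tau_0)^2$. So $\tau_0$ is the unique minimizer of $p_1$, and $\beta_0=\beta(\tau_0)$. ∎

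### E.2 Proof of Theorem 3

(a) Lemma 11 gives the lower bound. Theorem 1(a) gives the matching upper bound when a minimizing solution has $\Lambda\le1$.

Suppose instead that all minimizing solutions have $\Lambda>1$. By Theorem 1(b) and compactness, w.h.p. $F\ge\mathsf F_*+c$ whenever $|u|$ lies in a fixed neighborhood of $\arg\min p$. Outside that neighborhood, $p\ge\mathsf F_*+c'$. By Lemma 11, the minimum does not converge to $\mathsf F_*$.

(b) Put $\nu=\kappa_{\min}-\kappa$, and let $\xi_0,q_0$ belong to the convex solution. Lemma 5(i) gives $\rho_{\xi_0}(q_0)>0$. By Weyl's inequality, the quantiles of $\mu_\xi$ are Lipschitz in $\tau$. So for $(\tau,\beta)$ within $o(\nu)$ of $(\tau_0,\beta_0)$,
$$a=(1+o(1))\,\nu/\rho_{\xi_0}(q_0)\qquad(\nu\to0). \tag{11}$$

At such points, the explicit formulas give
$$P_\kappa-P_1=\frac r2\int_q^\omega(x-q)^2d\mu_\xi=O(\nu^3),\qquad\partial_\beta P_\kappa-\partial_\beta P_1=O(\nu^2).$$
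Strong concavity in $\beta$ then yields $p_\kappa(\tau_0)\le\mathsf F_*(1)+C\nu^3$.

Let $\varsigma=\exp(-C_1/\nu^2)$ and $\mathcal T=\{p_\kappa\le\mathsf F_*(\kappa)+2\varsigma\}$. Since $p_\kappa\ge p_1$, Lemmas 11 and 12 give $|\tau-\tau_0|\le C\nu^{3/2}$ on $\mathcal T$. The function $\partial_\beta P_1$ is locally Lipschitz, because $Y\mapsto Y_+$ is Lipschitz. Therefore
$$|\beta(\tau)-\beta_0|\le|\partial_\beta P_\kappa(\tau,\beta_0)|\le C\nu^{3/2}.$$
Thus (11) holds throughout $\mathcal T$. Applying (4) at a minimizer of $p_\kappa$ proves the upper bound.

For $\tau\in\mathcal T$, the density $\rho_\xi$ is bounded below on a fixed neighborhood of $\omega$. Hence
$$\Lambda_\theta\ge ca^2\int_0^c\!\int_0^c\frac{dx\,dx'}{(x+x'+C\theta)^2}\ge c'a^2\log(c'/\theta).$$
This is at least one for $\theta=\exp(-C_2/\nu^2)$, with $C_2$ independent of $C_1$. By (10), the residual is at most $C\sqrt\varsigma$.

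Choose $C_1$ large compared with $C_2$. For each $\tau\in\mathcal T$, Proposition 10 then gives, w.h.p.,
$$F+r(|u|-\tau)^2\ge\mathsf F_*(\kappa)+2\varsigma\quad\text{on }\mathcal P_m .$$
A finite net in $\mathcal T$ shows that $F\ge\mathsf F_*(\kappa)+\varsigma$ whenever $|u|\in\mathcal T$. For a minimizer with $|u|\notin\mathcal T$, Lemma 11 gives the same bound. ∎

## F Proof of Theorem 4

Theorem 3(a) at $\kappa=1$ shows that the PSD minimum of $F$ tends to $\mathsf F$. By Lemmas 11 and 12, its minimizers have $|u|\to\tau_0$. Lemma 8 then gives $\mathcal D\to0$.

**Rank deficiency.** Let $Z'$ be given by Lemma 9, with $\varepsilon$ small. Let $Z\succeq0$ have $F(Z)$ within $c$ of the PSD minimum. Then
$$\tfrac18\|\mathcal A(Z-Z',0)\|^2=\tfrac12\big(F(Z)+F(Z')\big)-F\big(\tfrac{Z+Z'}2\big)\le c+C\sqrt\varepsilon .$$
So $\nabla F(Z)$ is close to $\nabla F(Z')$. For $c$ and $\varepsilon$ small, the profile of $-\nabla F(Z)/r$ is therefore arbitrarily close to $\min(y,0)$.

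A function that vanishes on a set of measure $\kappa$ is at squared distance at least $\int_{\kappa_{\min}}^\kappa y^2>0$ from $\min(y,0)$. Hence $\dim\ker\nabla F(Z)<m$.

Let $W$ be a critical point with $WW^\top=Z$. Then $\nabla F(Z)W=0$, so $Wx=0$ for some unit vector $x$. If $\nabla F(Z)\succeq0$, then $Z$ is a PSD minimizer. Otherwise choose $v$ with $v^\top\nabla F(Z)v<0$. The matrix $W+tvx^\top$ represents $Z+t^2vv^\top$, so $W$ is a strict saddle.

**Part (a).** The objective is a coercive polynomial in $W$, so by Łojasiewicz's theorem every trajectory converges to a critical point. For a $C^1$ map with invertible differential, the points whose iterates converge to an unstable fixed point form a null set (Lee et al., 2019, Theorem 2). Applied to the time-one map, this shows that almost no trajectory converges to a strict saddle. Since $F$ decreases along the flow, (a) follows.

**Part (b).** The condition number of $F$ on $E$ tends to
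$$\Big(\frac{\sqrt{2\alpha}+1}{\sqrt{2\alpha}-1}\Big)^2<3.$$
Zhang (2022, Theorem 1.1) shows that, for a strongly convex loss with condition number below $3$ whose PSD minimizer has rank at most $m<d$, every second-order critical point in $W$ is globally optimal. The rank condition holds by the kernel bound above. Saddle avoidance concludes.

**Part (c).** The sufficiency of $\kappa\ge(1+\kappa^*)/2$ is Lemma 5(iii).

By the conditional law used in Section D.4, $\nabla\mathcal L(0)$ is a bounded linear combination of $Z^*$ and a GOE matrix. Choose $\lambda_0>\lambda$ exceeding its operator norm w.h.p. At this strength, the identity $\langle\nabla F(Z),Z\rangle=0$ forces $Z=0$. So every trajectory converges to the minimizer $0$.

For $\lambda'\in[\lambda,\lambda_0]$, near-minimizers have $\langle I,Z\rangle\le C$. Changing $\lambda'$ by $\delta$ changes their optimality gap by at most $C|\delta|$, and their gradient by $\delta I$. The rank-deficiency argument at $\lambda'$ therefore holds simultaneously in a neighborhood of $\lambda'$. By compactness, it holds on all of $[\lambda,\lambda_0]$ with a single $c$.

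Choose the steps $\lambda_l-\lambda_{l+1}\le c/(2C)$. Once stage $l$ is within $c/2$ of its optimum, stage $l+1$ starts within $c$ of its own. There are countably many choices of integer durations, and preimages of null sets under flow maps are null. So for almost every $W_0$, no stage starts at a point attracted to a strict saddle. Induction on $l$ completes the proof. ∎
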